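\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{A Short Proof of the Noise Robustness of the Preconditioned
Successive Projection Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successive projection algorithm (SPA) solves separable nonnegative matrix
factorization problems, and it tolerates more noise when the data are
preconditioned by a minimum volume enclosing ellipsoid. The main theorem of
Mizutani in [Linear Algebra Appl., 497, pp.~1--22, 2016] bounds the error of the
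preconditioned SPA in any dimension, for noise of order $\smin(F)/\sqrt r$, where
$F$ is the basis matrix and $r$ is its rank. This paper gives a short,
self-contained proof of that theorem, with better constants. A single elementary
lemma controls both the ellipsoid and the iterations of SPA, and no earlier
robustness theorem is needed. The proof also avoids a step of the original
argument that is justified only for $r=2$.
\end{abstract}

\section{Introduction}

Consider a $d$-by-$m$ matrix of the form
\begin{equation} \label{Eq: separable}
 A = FW \quad\text{with}\quad F \in \Real^{d\times r}
 \quad\text{and}\quad W = (I,K)\Pi \in \Real^{r\times m}_+,
\end{equation}
where $I$ is the identity of order $r$ and $\Pi$ is a permutation matrix. When
$F$ is nonnegative, $A$ is called {\it separable}, with {\it basis matrix} $F$ and
{\it factorization rank} $r$. Every column of $F$ occurs in $A$, and the task is to
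locate these columns.
\begin{quote}
 {\bf (Separable NMF Problem)} \ Given $A$ and $r$, find $r$ columns of $A$
 that make up $F$.
\end{quote}
Arora et al.\ \cite{Aro12} showed that this case of nonnegative matrix
factorization (NMF) is tractable. In applications, such as topic modeling and
hyperspectral unmixing, one observes only $\widetilde A = A+N$ for a noise matrix
$N$. An algorithm is {\it robust to noise} if it then selects columns close to
those of $F$.

The successive projection algorithm (SPA) of \cite{Ara01} was proved to be robust
by Gillis and Vavasis \cite{Gil14}. In \cite{Gil15}, they introduced a
preconditioner for it and analyzed the case $d=r$. Mizutani \cite{Miz16} treated
every $d \ge r$. His main theorem says that noise of size
$\|N\|_2 \le \smin(F)/(1225\sqrt r)$ causes an error of at most
$(432\kappa(F)+4)\|N\|_2$.

Our aim is to give a simpler proof of this theorem. We prove it, with smaller
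constants, as Theorem~\ref{Theo: main}. The main idea is to use as a basis $r$
data points, one near each column of $F$, that span the largest volume. In this
basis the norm of every data point is at most one, up to an error that is
quadratic in the noise.

Section~\ref{Sec: robustness} recalls the algorithms and the earlier results,
states our theorem, and compares the proofs. Section~\ref{Sec: analysis} contains
the whole proof.

\subsection{Notation and Terminology}

The columns of a matrix are written with the matching lower-case letter; for
instance, $w_i$ is the $i$th column of $W$. We write $e_j$ for the $j$th unit vector
and $e$ for the all-ones vector. From now on, $\|\cdot\|$ means the $2$-norm of a
vector or a matrix, and $\|\cdot\|_F$ means the Frobenius norm. The extreme singular
values of $M$ are $\smin(M)$ and $\smax(M)=\|M\|$, and its condition number is
$\kappa(M)=\smax(M)/\smin(M)$.

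\subsection{Tools from Linear Algebra}

We rely on the following textbook facts; see, e.g., \cite{Gol96} for those on
singular values.
\begin{itemize}
 \item (Eckart--Young--Mirsky theorem) If $U_r$ consists of $r$ leading left
 singular vectors of $M$, then $\|(I-U_rU_r^\top)M\| \le \|M-M'\|$ for every $M'$ of
 rank at most $r$.
 \item Nonsingular matrices satisfy $\smin(MM') \ge \smin(M)\smin(M')$,
 $\kappa(MM') \le \kappa(M)\kappa(M')$ and $\kappa(M^{-1})=\kappa(M)$.
 \item (Cramer's rule) The $j$th entry of $M^{-1}x$ is $\det M'/\det M$, where $M'$
 is $M$ with its $j$th column replaced by $x$.
\end{itemize}

\section{Noise Robustness of the Preconditioned SPA} \label{Sec: robustness}

\subsection{Review of SPA}

We work under the same assumption as \cite{Gil14,Gil15,Miz16}. It does not require
$F$ to be nonnegative.

\begin{assump} \label{Assump}
 $A$ has the form (\ref{Eq: separable}), $\operatorname{rank}(F)=r$, and
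 $e^\top w_i \le 1$ for all $i$.
\end{assump}

The columns of $A$ then lie in the simplex with vertices $0,f_1,\ldots,f_r$. A
longest column is a vertex, and SPA finds the vertices one at a time by selecting
such a column and projecting it away.

\begin{algorithm}[ht]
 \caption{SPA} \label{Alg: SPA}
 \textbf{Input:} A matrix $M$ and a positive integer $r$. \quad
 \textbf{Output:} An index set $\IC$.
 \begin{enumerate}
  \item[\textbf{1:}] Set $S \leftarrow M$ and $\IC \leftarrow \emptyset$.
  \item[\textbf{2:}] Repeat $r$ times: select any $k$ that maximizes $\|s_k\|$, add
  it to $\IC$, and set $S \leftarrow (I - s_ks_k^\top/\|s_k\|^2)S$.
 \end{enumerate}
\end{algorithm}

By Theorem 3 of \cite{Gil14}, if the columns of $N$ have norm at most
$\epsilon \le O(\smin(F)/(\sqrt r\,\kappa(F)^2))$, then SPA finds the columns of $F$
with error $O(\kappa(F)^2\epsilon)$. Barbarino and Gillis \cite{Bar25} showed that
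this error bound is tight for $r \ge 3$.

\subsection{Preconditioned SPA}

Algorithm~\ref{Alg: precond}, proposed in \cite{Gil15} and analyzed in
\cite{Miz16}, weakens the dependence on $\kappa(F)$. It reduces the data to dimension
$r$ and maps their minimum volume origin-centered enclosing ellipsoid onto the unit
ball. The problem in step 2 has a unique solution whenever $P$ has rank $r$
\cite{Gil15}.

\begin{algorithm}[ht]
 \caption{Preconditioned SPA} \label{Alg: precond}
 \textbf{Input:} A $d$-by-$m$ matrix $\widetilde A$ and a positive integer $r$. \quad
 \textbf{Output:} An index set $\IC$.
 \begin{enumerate}
  \item[\textbf{1:}] Compute a rank-$r$ truncated singular value decomposition
  $U_r\Sigma_rV_r^\top$ of $\widetilde A$, and set
  $P = \Sigma_rV_r^\top = U_r^\top\widetilde A$.
  \item[\textbf{2:}] Find the symmetric positive definite matrix $L^*$ that maximizes
  $\det L$ subject to $p_i^\top Lp_i \le 1$ for $i=1,\ldots,m$.
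  \item[\textbf{3:}] Return the output of Algorithm~\ref{Alg: SPA} on
  $((L^*)^{1/2}P,r)$.
 \end{enumerate}
\end{algorithm}

For $d=r$, Theorem 2.9 of \cite{Gil15} gives the error $O(\kappa(F)\epsilon)$ when the
columns of $N$ have norm at most $\epsilon \le O(\smin(F)/(r\sqrt r))$. This error
bound is also tight \cite{Bar25}.

\subsection{Our Result and Its Comparison with the Analysis by Mizutani}

\begin{theo} \label{Theo: main}
 Let $r \ge 2$, let $A \in \Real^{d\times m}$ satisfy Assumption~\ref{Assump}, and let
 $\widetilde A = A+N$ with
 \[
  \|N\| \le \epsilon \le \frac{\smin(F)}{800\sqrt r}.
 \]
 Then the output of Algorithm~\ref{Alg: precond} on $(\widetilde A,r)$ can be listed
 as $\IC(1),\ldots,\IC(r)$ so that
 \[
  \|\widetilde a_{\IC(j)} - f_j\| \le (15\kappa(F)+1)\,\epsilon
  \qquad\text{for } j=1,\ldots,r.
 \]
\end{theo}

This contains Theorem 3 of \cite{Miz16}, which has $1225$, $432$ and $4$ in place of
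$800$, $15$ and $1$. We know of no earlier proof of that theorem other than the
original one; the later paper \cite{Miz18} quotes the result from \cite{Miz16}.

The original proof rewrites $P$ as a new noisy separable matrix and bounds the
condition number of its preconditioned basis. It then verifies the hypotheses of
the general robustness theorem of \cite{Gil14}, and carries the resulting error back
through the preconditioner and the dimension reduction. We use no robustness
theorem: Lemma~\ref{Lemm: selection} below serves for both the ellipsoid and SPA.
We also measure the error on the columns of $W$, which neither transformation
changes, so nothing has to be carried back. Remark~\ref{Remark: difference} explains
a gap in the original bound on the condition number and how our proof avoids it.

The same proof gives a result for columnwise noise.

\begin{coro} \label{Coro: square}
 If $d=r$, then Theorem~\ref{Theo: main} holds with $\max_i\|n_i\|$ in place of $\|N\|$.
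\end{coro}

This enlarges the noise range of \cite{Gil15} by a factor of order $r$. Gillis and
Vavasis asked there whether their dependence on $r$ is optimal. The corollary shows
that it is not, and Remark~\ref{Remark: sharp} shows that $1/\sqrt r$ is the right
order.

\section{Analysis of Algorithm~\ref{Alg: precond}} \label{Sec: analysis}

The hypotheses of Theorem~\ref{Theo: main} are in force until its proof is complete.
We put
\[
 \delta = \frac{16\,\epsilon}{15\,\smin(F)},
 \qquad\text{so that}\qquad 15\delta\sqrt r \le \frac1{50}.
\]

\subsection{Preliminaries}

We first pass to coordinates in which the basis is the identity. The estimate
behind this step is a variant of Lemma 7 of \cite{Miz14}.

\begin{lemm} \label{Lemm: coordinates}
 The matrix $G=U_r^\top F$ is nonsingular, and the columns of $X=G^{-1}P$ satisfy
 $\|x_i-w_i\| \le \delta$.
\end{lemm}
\begin{proof}
 Let $R=I-U_rU_r^\top$. Since $A$ has rank $r$, we have
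 $\|R\widetilde A\| \le \|\widetilde A-A\| \le \epsilon$. The columns of $F$ are
 columns of $A$, so $\|RF\| \le \|RA\| \le 2\epsilon$. Now $F=U_rG+RF$ gives
 $\smin(G) \ge \smin(F)-2\epsilon \ge \frac{15}{16}\smin(F)$. The claim follows from
 $x_i-w_i=G^{-1}U_r^\top n_i$ and $\|n_i\| \le \epsilon$.
\end{proof}

Define the {\it clusters}
\[
 \CC_j=\{\,i : \|w_i-e_j\| \le 14\delta\,\}, \qquad j=1,\ldots,r.
\]
They are disjoint because $28\delta<\sqrt2$, and nonempty because each $e_j$ is a
column of $W$. We will show that the algorithm selects one index from each cluster.

Call $H=(x_{i_1},\ldots,x_{i_r})$ a {\it transversal} if $i_j \in \CC_j$ for all $j$.
For $i \in \CC_j$ we have $\|x_i-e_j\| \le 15\delta$. Hence every transversal
satisfies $\|H-I\| \le \|H-I\|_F \le 15\delta\sqrt r \le 1/50$, and so
\begin{equation} \label{Eq: transversal}
 \frac{49}{50} \le \smin(H) \le \smax(H) \le \frac{51}{50}.
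\end{equation}
In particular, $P=GX$ has rank $r$, and $L^*$ exists.

The next lemma is a simple relative of the estimates for one step of SPA in
\cite{Gil14,Jin24,Bar25}. As in \cite{Bar25}, the underlying fact is that the
midpoints of the edges of the simplex are markedly shorter than its longest vertex.

\begin{lemm} \label{Lemm: selection}
 Let $T$ be a nonzero $r$-by-$r$ matrix, and let $k$ maximize $\|Tx_k\|$. If
 $\|Tx_k\| \ge \frac67\|T\|$, then $k$ belongs to a cluster.
\end{lemm}
\begin{proof}
 Scale $T$ so that $\|T\|=1$, and put $\mu=\|Tx_k\| \ge 6/7$. Let $\alpha \ge \beta$ be
 the two largest entries of $w_k$, with $\alpha$ in position $j$. Write
 \[
  w_k=(1-t)e_j+v, \qquad\text{where } t=1-\alpha+\beta \in [0,1].
 \]
 The entries of $v$ are nonnegative and sum to at most $t$. The largest of them is
 $\beta$, which occurs in position $j$ and in another position. Thus $2\beta \le t$ and
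 $\|v\|^2 \le \beta t \le t^2/2$. It follows that
 \[
  \|v\| \le \tfrac57t \qquad\text{and}\qquad
  \|w_k-e_j\|^2=\|v\|^2-2\beta t+t^2 \le t^2.
 \]
 Some $x_i$ lies within $\delta$ of $e_j$, so $\|Te_j\| \le \mu+\delta$. Therefore
 \[
  \mu \le \|Tw_k\|+\delta \le (1-t)(\mu+\delta)+\tfrac57t+\delta
  \le \mu-\tfrac17t+2\delta.
 \]
 Hence $t \le 14\delta$, and $k \in \CC_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{Theo: main}}

Put $B=(L^*)^{1/2}G$, so that step 3 of Algorithm~\ref{Alg: precond} runs SPA on $BX$.
The constraints in step 2 say that $\|Bx_i\| \le 1$ for all $i$. Moreover,
\begin{equation} \label{Eq: optimality}
 |\det B| \ge |\det T| \quad
 \text{for every nonsingular $T$ with $\max_i\|Tx_i\| \le 1$},
\end{equation}
because $L=(TG^{-1})^\top(TG^{-1})$ is then feasible in step 2.

\subsubsection{Upper Bound on the Condition Number of $B$}

\begin{prop} \label{Prop: condition}
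 $\kappa(B) \le 8/7$.
\end{prop}
\begin{proof}
 Choose a transversal $H$ with $|\det H|$ as large as possible, and let $k$ maximize
 $\|H^{-1}x_k\|$. The maximum is at least $1$, since $H^{-1}h_1=e_1$, while
 $\|H^{-1}\| \le 50/49<7/6$ by (\ref{Eq: transversal}). By
 Lemma~\ref{Lemm: selection}, $k \in \CC_j$ for some $j$.

 Replacing the column $h_j$ by $x_k$ gives another transversal. By Cramer's rule, the
 $j$th entry of $H^{-1}x_k$ therefore has absolute value at most $1$. The other entries
 agree with those of $H^{-1}x_k-e_j=H^{-1}(x_k-h_j)$, whose norm is at most
 $\frac{50}{49}\cdot30\delta \le \eta/\sqrt r$, where $\eta=2/49$. Thus
 \begin{equation} \label{Eq: second order}
  \max_i\|H^{-1}x_i\|^2 \le 1+\eta^2/r.
 \end{equation}

 Let $\sigma_1,\ldots,\sigma_r$ be the singular values of $BH$. The columns of $BH$
 have norm at most $1$, and (\ref{Eq: optimality}) applies to
 $T=(1+\eta^2/r)^{-1/2}H^{-1}$. These two facts give
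 \[
  \sum_l\sigma_l^2 \le r \qquad\text{and}\qquad
  \prod_l\sigma_l^2 \ge (1+\eta^2/r)^{-r} \ge \exp(-\eta^2).
 \]
 Since $\log\sigma \le \sigma-1$, we obtain
 \[
  \sum_l(\sigma_l-1)^2 \le \sum_l(\sigma_l^2-1-2\log\sigma_l) \le \eta^2.
 \]
 So every $\sigma_l$ lies in $[\frac{47}{49},\frac{51}{49}]$, and
 $\kappa(B) \le \kappa(BH)\kappa(H) \le \frac{51}{47}\cdot\frac{51}{49}<\frac87$.
\end{proof}

\begin{remark} \label{Remark: difference}
 Combining an upper bound on a trace with a lower bound on a determinant is the
 method of \cite{Gil15}, and \cite{Miz16} applies it in a basis of noisy columns, as
 we do. Applying Cramer's rule to a basis of maximum volume is classical; it proves
 Auerbach's lemma and underlies the submatrix selection in \cite{Gor10}. What we add
 is to maximize over transversals, which removes the term linear in the noise from
 (\ref{Eq: second order}).

 That term is present in \cite{Miz16}. There, each squared singular value $\lambda$ of
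 the preconditioned basis is shown to satisfy
 \[
  \left(\frac{1225\sqrt r-2}{1225\sqrt r+2}\right)^{2r}
  \le \lambda\left(\frac{r-\lambda}{r-1}\right)^{r-1}.
 \]
 Proposition 2 of that paper then bounds $\lambda$ by setting $r=2$, although $r$ is
 fixed by the data. For any fixed $\lambda>0$, as $r\to\infty$ the left side tends to
 $0$ and the right side to $\lambda\exp(1-\lambda)>0$. This inequality alone thus gives
 no bound that is uniform in $r$. Proposition~\ref{Prop: condition} provides the
 uniform bound that the theorem needs.
\end{remark}

\subsubsection{Behavior of SPA on $BX$}

As in \cite{Gil14}, we follow SPA by induction on the iterations.

\begin{prop} \label{Prop: SPA}
 Algorithm~\ref{Alg: SPA} on $(BX,r)$ selects one index from each cluster.
\end{prop}
\begin{proof}
 Scaling $B$ does not affect the selections. By Proposition~\ref{Prop: condition}, we
 may thus assume that $\|B\|=1$ and $\smin(B) \ge 7/8$.

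 Suppose that the set $\IC$ selected so far has fewer than $r$ elements, possibly none,
 and that they lie in distinct clusters. The current matrix $S$ is $QBX$, where $Q$ is
 the orthogonal projector onto $\{Bx_i : i \in \IC\}^\perp$. Extend
 $\{x_i : i \in \IC\}$ to a transversal $H$, and let $h_j$ be one of the added columns.
 The vector $QBh_j$ is $Bh_j$ minus a linear combination of other columns of $BH$. So
 it equals $BHc$ for a vector $c$ whose $j$th entry is $1$, and
 (\ref{Eq: transversal}) gives
 \[
  \|QBh_j\| \ge \smin(BH) \ge \frac78\cdot\frac{49}{50}>\frac67.
 \]
 The next selected index $k$ therefore satisfies $\|QBx_k\|>6/7$. Since $\|QB\| \le 1$,
 Lemma~\ref{Lemm: selection} with $T=QB$ puts $k$ in a cluster. If this cluster
 contained some $i \in \IC$, we would have
 $\|QBx_k\|=\|QB(x_k-x_i)\| \le 30\delta<6/7$. Hence the cluster is a new one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo: main}]
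 By Proposition~\ref{Prop: SPA}, we can list the output so that $\IC(j) \in \CC_j$. For
 $i=\IC(j)$,
 \[
  \|\widetilde a_i-f_j\|=\|F(w_i-e_j)+n_i\| \le 14\delta\,\smax(F)+\epsilon
  \le (15\kappa(F)+1)\,\epsilon. \qedhere
 \]
\end{proof}

\subsection{Proof of Corollary~\ref{Coro: square}}

\begin{proof}
 Apart from its consequence $\|n_i\| \le \epsilon$, the hypothesis $\|N\| \le \epsilon$
 was used only to bound $\|RF\|$ in Lemma~\ref{Lemm: coordinates}. When $d=r$, we have
 $R=0$.
\end{proof}

With $U_r$ replaced by $I$, the same argument covers the formulation of \cite{Gil15},
which omits step 1 when $d=r$.

\begin{remark} \label{Remark: sharp}
 The order $1/\sqrt r$ in Corollary~\ref{Coro: square} is optimal. Take $F=I$,
 $m=r+1$, $W=(I,0)$ and $\widetilde A=(I-ee^\top/r,\ e/r)$. Every noise column is
 $\pm e/r$ and has norm $\epsilon=\smin(F)/\sqrt r$. The matrix $\widetilde A$ has rank
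 $r$, so the algorithm selects $r$ linearly independent columns. The first $r$ columns
 sum to zero, and hence the last one is selected. Its distance from every $f_j$ is
 $\sqrt{1-1/r}=\sqrt{r-1}\,\kappa(F)\epsilon$. Thus, at this noise level, no error
 bound $O(\kappa(F)\epsilon)$ holds uniformly in $r$.
\end{remark}

\end{document}
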